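# A short convergence proof of the linearized ADMM for complex tensor equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Feng et al. analyzed a linearized alternating direction method of multipliers (LADMM) for complex tensor equations. Their main theorem states that every limit point satisfies the Karush-Kuhn-Tucker (KKT) conditions, provided that the central variable is bounded, the multiplier increments are square summable, and a step size condition holds. We prove this theorem from a single estimate for the residual of the central variable, without the augmented Lagrangian and without bounding the multipliers. The proof allows larger steps and shows that the whole residual sequence converges. It applies to the update of the central variable that Feng et al. derive. Their algorithm listing abbreviates that update, which changes nothing when the dual step parameters are equal. For unequal parameters, we show that the theorem for the abbreviated update is false in general and true for semi-symmetric tensors.

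## 1 Introduction

Polynomial systems with tensor coefficients occur in data fitting, in Markov chains with memory, and in the computation of entanglement measures; see Feng et al. [1] and Zhang et al. [2]. The system studied here is

$$\mathcal A\mathbf z^{m-1}=\mathbf b, \tag{1.1}$$

where $\mathcal A$ is a complex tensor of order $m>2$ and dimension $n$, and $\mathbf b\in\mathbb C^n$.

Several iterative solvers are available. Ding and Wei [3] treated $\mathcal M$-tensors, and Liang et al. [4] developed alternating methods for general tensors. Feng et al. [1] proposed the LADMM algorithm for the complex case. It gives each of the last $m-1$ modes of $\mathcal A$ its own copy of the unknown and ties the copies to a central variable. Their main result [1, Theorem 4.2] asserts that, under Assumption 4.1 below and a step size condition, all limit points are KKT points.

We know of no proof of that theorem other than the one in [1]. It bounds the multipliers, and hence the augmented Lagrangian, and then estimates separately how each of the three kinds of update changes that function. The closest earlier argument is that of Xu et al. [5, Theorem 2.1] for matrix completion, which has the same plan and the same summability assumption. Hong et al. [6] and Liu et al. [7] also base their analyses of nonconvex ADMM on the augmented Lagrangian.

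Our proof follows only the central variable. Up to square summable errors, all copies take the same step and the multipliers sum to zero. The multipliers therefore cancel from the change of the squared residual. Tracking the objective at an average iterate when the dual variables sum to zero is a familiar device in distributed optimization with separable objectives; see Yi et al. [8]. Summing a descent inequality with errors is standard for gradient methods; see Bertsekas and Tsitsiklis [9]. We apply these ideas to the coupled, sequential updates of [1] through an exact telescoping identity over the modes of the tensor. The results are the following.

- We give a short, self-contained proof of the KKT theorem under Assumption 4.1 and a weaker step size condition (Theorem 4.1). The proof also shows that the residuals converge.
- If, in addition, $\mathcal A$ is semi-symmetric and $\mathcal A(\mathbf z^*)^{m-2}$ is nonsingular at one limit point $\mathbf z^*$, then the residuals tend to zero (Theorem 4.2). In [1, Theorem 4.3] this is proved only for their running minima.
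- The listing [1, Algorithm 1] abbreviates the central update to an average. With unequal dual step parameters this is a different iteration. For it, the KKT theorem holds when $\mathcal A$ is semi-symmetric (Theorem 5.2) and fails in general (Example 6.1).

The proofs of Theorems 4.1 and 4.2 use nothing from Sections 5 and 6.

## 2 Preliminaries

### 2.1 Basics of tensors

The index $i$ always ranges over $2,\dots,m$. For $\mathcal A=(a_{jp_2\dots p_m})$ and $\mathbf u_2,\dots,\mathbf u_m\in\mathbb C^n$, define

$$\big(\mathcal A[\mathbf u_2,\dots,\mathbf u_m]\big)_j=\sum_{p_2,\dots,p_m=1}^n a_{jp_2\dots p_m}(\mathbf u_2)_{p_2}\cdots(\mathbf u_m)_{p_m}.$$

Leaving the $i$-th argument open gives an $n\times n$ matrix $\mathcal A[\mathbf u_2,\dots,\mathbf u_{i-1},\,\cdot\,,\mathbf u_{i+1},\dots,\mathbf u_m]$. This matrix is a polynomial in the other arguments, so it is Lipschitz continuous on bounded sets.

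We write $\mathcal A\mathbf z^{m-1}=\mathcal A[\mathbf z,\dots,\mathbf z]$ and $\mathcal A\mathbf z^{m-2}=\mathcal A[\,\cdot\,,\mathbf z,\dots,\mathbf z]$. The tensor is *semi-symmetric* if $\mathcal A[\mathbf u_2,\dots,\mathbf u_m]$ does not depend on the order of its arguments.

### 2.2 Norms and inner products

We use the 2-norm for vectors and matrices, and the real inner product $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}(\mathbf u^H\mathbf v)$. For any $n\times n$ matrix $B$, expanding the square gives

$$\|B(\mathbf z+\mathbf s)-\mathbf b\|^2-\|B\mathbf z-\mathbf b\|^2=2\langle B^H(B\mathbf z-\mathbf b),\mathbf s\rangle+\|B\mathbf s\|^2. \tag{2.1}$$

The symbol $O(\alpha_k)$ denotes a scalar, vector or matrix of norm at most $C\alpha_k$, with $C$ independent of $k$.

## 3 The LADMM algorithm for the complex tensor equation

Feng et al. [1] replace (1.1) by the problem

$$\min\ \|\mathcal A[\mathbf x_2,\dots,\mathbf x_m]-\mathbf b\|^2\quad\text{s.t.}\quad \mathbf x_2=\dots=\mathbf x_m=\mathbf z. \tag{3.1}$$

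With $A_i=\mathcal A[\mathbf x_2,\dots,\mathbf x_{i-1},\,\cdot\,,\mathbf x_{i+1},\dots,\mathbf x_m]$, its KKT conditions, as in [1, (4.15)], are

$$A_i^H(A_i\mathbf x_i-\mathbf b)+\boldsymbol\lambda_i=0,\qquad \mathbf x_i=\mathbf z,\qquad \sum_i\boldsymbol\lambda_i=0. \tag{3.2}$$

Fix penalty parameters $\mu_i>0$ and dual step parameters $\tau_i>0$, and put

$$A_i^k=\mathcal A[\mathbf x_2^{k+1},\dots,\mathbf x_{i-1}^{k+1},\,\cdot\,,\mathbf x_{i+1}^k,\dots,\mathbf x_m^k].$$

One iteration determines $\mathbf x_2^{k+1},\dots,\mathbf x_m^{k+1}$, then $\mathbf z^{k+1}$, and then the multipliers, from

$$(A_i^k)^H(A_i^k\mathbf x_i^k-\mathbf b)+\boldsymbol\lambda_i^k+t_i^k(\mathbf x_i^{k+1}-\mathbf x_i^k)+\mu_i(\mathbf x_i^{k+1}-\mathbf z^k)=0, \tag{3.3}$$

$$\sum_i\big(\boldsymbol\lambda_i^k+\mu_i(\mathbf x_i^{k+1}-\mathbf z^{k+1})\big)=0, \tag{3.4}$$

$$\boldsymbol\lambda_i^{k+1}=\boldsymbol\lambda_i^k+\tau_i\mu_i(\mathbf x_i^{k+1}-\mathbf z^{k+1}). \tag{3.5}$$

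Equations (3.3) and (3.4) are [1, (3.7) and (3.9)] with the denominators cleared. We allow any initial values, and any $t_i^k$ such that, for some constant $\kappa$,

$$\tfrac12\|A_i^k\|^2\le t_i^k\le\kappa\,(1+\|A_i^k\|^2). \tag{3.6}$$

The lower bound is weaker than the hypothesis $t_i^k\ge(1+\omega)\|A_i^k\|^2+\hat\omega$, with $\omega,\hat\omega>0$, of [1, Theorem 4.2]. The upper bound is automatic for the rule $t_i^k=\delta_i\|A_i^k\|^2$ of [1, Algorithm 1], and Example 6.2 shows that it cannot simply be dropped.

The two residuals of the iteration are

$$r_k=\|\mathcal A(\mathbf z^k)^{m-1}-\mathbf b\|,\qquad R_k=\max\Big(\|\mathcal A[\mathbf x_2^k,\dots,\mathbf x_m^k]-\mathbf b\|,\ \max_i\|\mathbf x_i^k-\mathbf z^k\|\Big).$$

**Remark 3.1** The listing [1, Algorithm 1] starts from $\boldsymbol\lambda_i^0=0$ and abbreviates (3.4) to

$$\mathbf z^{k+1}=\sum_i\mu_i\mathbf x_i^{k+1}\Big/\sum_i\mu_i. \tag{3.7}$$

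The two updates coincide whenever $\sum_i\boldsymbol\lambda_i^k=0$. This identity is the claim of [1, Property 3.1], on which the convergence proof in [1] relies. What (3.5), (3.7) and $\boldsymbol\lambda_i^0=0$ actually give is

$$\sum_i\boldsymbol\lambda_i^k/\tau_i=0. \tag{3.8}$$

Hence, for equal $\tau_i$, the listing is an instance of (3.3)–(3.5). For unequal $\tau_i$ the claim can fail, since its proof takes $\tau_i$ out of a sum over $i$. Section 4 covers (3.4) with arbitrary $\tau_i$. Theorem 5.2 and Example 6.1 deal with (3.7) for unequal $\tau_i$.

## 4 Convergence analysis

We work under the assumption of Feng et al. [1].

**Assumption 4.1**

(a) The sequence $\{\mathbf z^k\}$ is bounded.

(b) $\sum_{k\ge0}\|\boldsymbol\lambda_i^{k+1}-\boldsymbol\lambda_i^k\|^2<\infty$ for every $i$.

**Theorem 4.1** *Let the iterates satisfy (3.3)–(3.6) and Assumption 4.1. Then $r_k$ converges, and every limit point of $(\mathbf x_2^k,\dots,\mathbf x_m^k,\mathbf z^k,\boldsymbol\lambda_2^k,\dots,\boldsymbol\lambda_m^k)$ satisfies the KKT conditions (3.2).*

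*Proof* Put $\mu=\sum_i\mu_i$ and

$$\mathbf s^k=\mathbf z^{k+1}-\mathbf z^k,\qquad \boldsymbol\Lambda^k=\sum_i\boldsymbol\lambda_i^k,\qquad \varepsilon_k=\sum_i\big(\|\mathbf x_i^k-\mathbf z^k\|+\|\mathbf x_i^{k+1}-\mathbf z^{k+1}\|\big).$$

By (3.5) and Assumption 4.1(b), $\sum_k\varepsilon_k^2<\infty$. By (3.4), $\boldsymbol\Lambda^k=O(\varepsilon_k)$. Since $\mathbf z^k$ and $\varepsilon_k$ are bounded, so are $\mathbf s^k$, $\mathbf x_i^k$, $A_i^k$ and $t_i^k$.

Replace every copy by the central variable of the same iteration. This turns $A_i^k$ into

$$B_i^k:=\mathcal A[\underbrace{\mathbf z^{k+1},\dots,\mathbf z^{k+1}}_{i-2},\,\cdot\,,\underbrace{\mathbf z^k,\dots,\mathbf z^k}_{m-i}]=A_i^k+O(\varepsilon_k).$$

Thus (3.6) gives $\|B_i^k\|^2\le2t_i^k+O(\varepsilon_k)$, and (3.3) becomes

$$(B_i^k)^H(B_i^k\mathbf z^k-\mathbf b)+\boldsymbol\lambda_i^k=-(t_i^k+\mu_i)\mathbf s^k+O(\varepsilon_k). \tag{4.1}$$

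Now pass from $\mathcal A(\mathbf z^k)^{m-1}=B_2^k\mathbf z^k$ to $\mathcal A(\mathbf z^{k+1})^{m-1}=B_m^k\mathbf z^{k+1}$ one mode at a time. Since $B_i^k\mathbf z^{k+1}=B_{i+1}^k\mathbf z^k$ for $i<m$, the first sum below telescopes, and (2.1) and (4.1) give

$$
\begin{aligned}
r_{k+1}^2-r_k^2&=\sum_i\big(\|B_i^k\mathbf z^{k+1}-\mathbf b\|^2-\|B_i^k\mathbf z^k-\mathbf b\|^2\big)\\
&=\sum_i\big(\|B_i^k\mathbf s^k\|^2-2(t_i^k+\mu_i)\|\mathbf s^k\|^2-2\langle\boldsymbol\lambda_i^k,\mathbf s^k\rangle\big)+O(\varepsilon_k)\|\mathbf s^k\|\\
&\le-2\mu\|\mathbf s^k\|^2-2\langle\boldsymbol\Lambda^k,\mathbf s^k\rangle+O(\varepsilon_k)\|\mathbf s^k\|.
\end{aligned}\tag{4.2}
$$

Since $\boldsymbol\Lambda^k=O(\varepsilon_k)$, Young's inequality bounds the last line by $-\mu\|\mathbf s^k\|^2+C\varepsilon_k^2$ for some $C>0$. So the nonnegative sequence $r_k^2+C\sum_{j\ge k}\varepsilon_j^2$ decreases by at least $\mu\|\mathbf s^k\|^2$ at step $k$. Hence $r_k$ converges and $\mathbf s^k\to0$.

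Finally, take a convergent subsequence of the iterates. Since $\varepsilon_k\to0$ and $\boldsymbol\Lambda^k\to0$, its limit satisfies the last two conditions in (3.2). Since also $\mathbf s^k\to0$, the matrix $B_i^k$ tends along the subsequence to the matrix $A_i$ of the limit point, and (4.1) yields the first condition. ∎

**Remark 4.1** The estimate (4.2) replaces the multiplier bound in [1, Property 4.1] and all of [1, Theorem 4.1], which contains the three Lagrangian estimates. No lower bound for a merit function has to be established, because $r_k^2\ge0$. The central and dual updates are each used once, to control an error term. Condition (3.6) admits every $\delta_i\ge1/2$. This includes the value $\delta_i=0.7$, which is used in the experiments of [1] but lies outside the theory there.

**Theorem 4.2** *In addition to the hypotheses of Theorem 4.1, let $\mathcal A$ be semi-symmetric, and let $M=\mathcal A(\mathbf z^*)^{m-2}$ be nonsingular for some limit point $\mathbf z^*$ of $\{\mathbf z^k\}$. Then $r_k\to0$ and $R_k\to0$.*

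*Proof* Summing (4.1) over $i$ gives

$$\sum_i(B_i^k)^H(B_i^k\mathbf z^k-\mathbf b)=-\boldsymbol\Lambda^k+O(\|\mathbf s^k\|+\varepsilon_k). \tag{4.3}$$

The right side tends to zero. Along a subsequence with $\mathbf z^k\to\mathbf z^*$, semi-symmetry gives $B_i^k\to M$ for every $i$. Hence $(m-1)M^H(M\mathbf z^*-\mathbf b)=0$, and so $\mathcal A(\mathbf z^*)^{m-1}=M\mathbf z^*=\mathbf b$. The convergent sequence $r_k$ therefore has limit zero, and $R_k\le r_k+O(\varepsilon_k)\to0$. ∎

## 5 Extensions

The relations (4.1)–(4.3) were derived from (3.3), (3.6) and the boundedness of $\mathbf z^k$ and $\varepsilon_k$ alone. We reuse them here with the same notation.

### 5.1 Multiplier increments that only tend to zero

We need the Morse-Sard theorem [10]: *the set of values that a $C^\infty$ function $\mathbb R^N\to\mathbb R$ takes at its critical points has Lebesgue measure zero.* Its use to exclude oscillation of a perturbed descent sequence is well known in stochastic approximation; see Benaïm [11].

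**Lemma 5.1** *Suppose that (3.3) and (3.6) hold, $\{\mathbf z^k\}$ is bounded, $\varepsilon_k\to0$ and $\boldsymbol\Lambda^k\to0$. Then $r_k$ converges and every limit point satisfies (3.2). If $\mathcal A$ is semi-symmetric and $\mathcal A(\mathbf z^*)^{m-2}$ is nonsingular at some limit point $\mathbf z^*$ of $\{\mathbf z^k\}$, then $r_k\to0$ and $R_k\to0$.*

*Proof* Let $F(\mathbf z)=\|\mathcal A\mathbf z^{m-1}-\mathbf b\|^2$, a real polynomial on $\mathbb C^n\cong\mathbb R^{2n}$. Its gradient is $2\sum_iA_i^H(A_i\mathbf z-\mathbf b)$, where $A_i$ is evaluated at $\mathbf x_2=\dots=\mathbf x_m=\mathbf z$. By (4.2),

$$F(\mathbf z^{k+1})-F(\mathbf z^k)\le-2\mu\|\mathbf s^k\|^2+o(1). \tag{5.1}$$

Suppose that $\liminf F(\mathbf z^k)<\limsup F(\mathbf z^k)$, and let $v$ lie strictly between these numbers. Then $F(\mathbf z^k)<v\le F(\mathbf z^{k+1})$ for infinitely many $k$. Along these indices, (5.1) forces $\mathbf s^k\to0$. A limit point $\hat{\mathbf z}$ of the corresponding $\mathbf z^k$ thus satisfies $F(\hat{\mathbf z})=v$ and, by (4.3), $\nabla F(\hat{\mathbf z})=0$. So a whole interval consists of critical values, contradicting the Morse-Sard theorem.

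Therefore $r_k^2=F(\mathbf z^k)$ converges, and (5.1) gives $\mathbf s^k\to0$. The last paragraph of the proof of Theorem 4.1 and the proof of Theorem 4.2 now apply unchanged. ∎

**Theorem 5.1** *Theorems 4.1 and 4.2 remain true if Assumption 4.1(b) is weakened to $\boldsymbol\lambda_i^{k+1}-\boldsymbol\lambda_i^k\to0$ for every $i$.*

*Proof* By (3.5), $\varepsilon_k\to0$, and then $\boldsymbol\Lambda^k\to0$ by (3.4). Apply Lemma 5.1. ∎

### 5.2 The averaged update for semi-symmetric tensors

**Theorem 5.2** *Let $\mathcal A$ be semi-symmetric. Let the iterates satisfy (3.3), (3.5), (3.6) and (3.7), with $\boldsymbol\lambda_i^0=0$ and arbitrary $\tau_i>0$. If $\{\mathbf z^k\}$ is bounded and $\boldsymbol\lambda_i^{k+1}-\boldsymbol\lambda_i^k\to0$ for every $i$, then the conclusions of Lemma 5.1 hold.*

*Proof* By (3.5), $\varepsilon_k\to0$, so it suffices to show that $\boldsymbol\Lambda^k\to0$. Semi-symmetry gives $B_i^k=\mathcal A(\mathbf z^k)^{m-2}+O(\|\mathbf s^k\|)$. By (4.1), any two of the multipliers $\boldsymbol\lambda_i^k$ therefore differ by $O(\|\mathbf s^k\|+\varepsilon_k)$. A weighted mean of them vanishes by (3.8), so $\boldsymbol\Lambda^k=O(\|\mathbf s^k\|+\varepsilon_k)$. In particular $\boldsymbol\Lambda^k$ is bounded, and (4.2) gives, for some $c>0$,

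$$c\|\boldsymbol\Lambda^j\|^2\le r_j^2-r_{j+1}^2-2\langle\boldsymbol\Lambda^j,\mathbf z^{j+1}-\mathbf z^j\rangle+o(1)\qquad(j\to\infty).$$

Fix $N$ and sum over $k\le j<k+N$. In this range $\boldsymbol\Lambda^j=\boldsymbol\Lambda^k+o(1)$ as $k\to\infty$, so

$$cN\|\boldsymbol\Lambda^k\|^2\le r_k^2-2\langle\boldsymbol\Lambda^k,\mathbf z^{k+N}-\mathbf z^k\rangle+o(1)\le C+o(1),$$

with $C$ independent of $k$ and $N$. Hence $\limsup\|\boldsymbol\Lambda^k\|^2\le C/(cN)$ for every $N$, and $\boldsymbol\Lambda^k\to0$. ∎

## 6 Examples

The following exact examples show that, in Theorem 4.1, one can neither replace (3.4) by (3.7) for arbitrary $\tau_i$ nor omit the upper bound in (3.6).

**Example 6.1** (The averaged update with unequal $\tau_i$) Let $m=3$, $n=2$ and $\mathbf b=(1,0)^\top$. Let the nonzero entries of $\mathcal A$ be $a_{121}=a_{122}=2$ and $a_{112}=-1$. Take $t_i^k=\delta_i\|A_i^k\|^2$ and

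$$(\mu_2,\mu_3)=(2,1),\qquad(\tau_2,\tau_3)=(3,\tfrac32),\qquad(\delta_2,\delta_3)=(\tfrac83,\tfrac43).$$

At $\mathbf x_2=(1,u)^\top$ and $\mathbf x_3=(1,v)^\top$, we have $\mathcal A[\mathbf x_2,\mathbf x_3]-\mathbf b=((2u-1)(v+1),0)^\top$. The first rows of $A_2$ and $A_3$ are $(-v,2v+2)$ and $(2u,2u-1)$, and their second rows vanish.

Consider the sequence in which every $\mathbf x_i^k$ and $\mathbf z^k$ has first component $1$, every $\boldsymbol\lambda_i^k$ has first component $0$, and the second components are as follows.

| $k$ | $\mathbf x_2^k$ | $\mathbf x_3^k$ | $\mathbf z^k$ | $\boldsymbol\lambda_2^k$ | $\boldsymbol\lambda_3^k$ |
|---|---|---|---|---|---|
| $0$ | $3/4$ | $-1$ | $1/6$ | $0$ | $0$ |
| $1$ | $1/2$ | $-1/2$ | $1/6$ | $2$ | $-1$ |
| $\ge2$ | $0$ | $0$ | $0$ | $2$ | $-1$ |

Equations (3.5) and (3.7) can be read off this table. All four terms of (3.3) have first component zero, and their second components cancel:

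| $k$ | $i$ | first row of $A_i^k$ | $t_i^k$ | second component of (3.3) |
|---|---|---|---|---|
| $0$ | $2$ | $(1,0)$ | $8/3$ | $0+0-\frac23+\frac23$ |
| $0$ | $3$ | $(1,0)$ | $4/3$ | $0+0+\frac23-\frac23$ |
| $1$ | $2$ | $(\frac12,1)$ | $10/3$ | $0+2-\frac53-\frac13$ |
| $1$ | $3$ | $(0,-1)$ | $4/3$ | $\frac12-1+\frac23-\frac16$ |
| $\ge2$ | $2$ | $(0,2)$ | $32/3$ | $-2+2+0+0$ |
| $\ge2$ | $3$ | $(0,-1)$ | $4/3$ | $1-1+0+0$ |

So this sequence is a run of [1, Algorithm 1] as printed. It is eventually constant, so Assumption 4.1 holds. Since $\|A_i^k\|\ge1$, the step size hypothesis of [1, Theorem 4.2] holds with $\omega=\hat\omega=1/6$. Yet the limit has $\boldsymbol\lambda_2+\boldsymbol\lambda_3=(0,1)^\top$ and violates (3.2).

**Example 6.2** (Unbounded $t_i^k$) Let $m=3$, $n=1$, $\mathcal A=1$, $b=0$ and $\mu_i=\tau_i=1$. Put

$$x_2^k=x_3^k=z^k=1+2^{-k-1},\qquad\lambda_i^k=0,\qquad t_i^k=2^{k+2}(A_i^k)^2z^k-1,$$

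where $A_2^k=z^k$ and $A_3^k=z^{k+1}$. Since $z^{k+1}-z^k=-2^{-k-2}$, equations (3.3)–(3.5) hold. Assumption 4.1 holds as well, and $t_i^k\ge2(A_i^k)^2+1$. The limit has $z=1$ and $\lambda_i=0$, which violates the first condition in (3.2).

## 7 Conclusions

Under Assumption 4.1 and the step size condition (3.6), the KKT theorem for the LADMM iteration (3.3)–(3.5) follows from one telescoping estimate for the squared residual. The same estimate gives convergence of the residual sequence. Combined with the Morse-Sard theorem, it shows that the multiplier increments need only tend to zero. As in [1], the conditions on the central variable and on the multiplier increments are hypotheses about the run, and we do not derive them from the data.
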